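# The Approximability of the Linear Ordering Problem with Cumulative Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Linear Ordering Problem with Cumulative Costs (LOP-CC), $n$ items have to be ranked so as to minimize the sum of their values. The value of an item is its own weight plus a linear combination of the values of the later items, with coefficients given by a cost matrix. Bertacco, Brunetta and Fischetti proved the problem NP-hard through a reduction with exponentially large costs.

We show that the problem is hard even to approximate, and even on bounded data. There is an absolute constant $\delta>0$ such that, for each fixed rational $c>0$, approximation within $(1+c)^{\delta n}$ is NP-hard for unit weights and symmetric costs in $\{0,c\}$. This is tight up to the value of $\delta$.

We then consider cost matrices whose column sums are at most $\lambda$, and give a deterministic polynomial-time algorithm with ratio $(e^\lambda-1)/\lambda$. Relying on the Unique Games Theorem (a 2026 preprint of OpenAI), we prove that for each fixed rational $\lambda>0$ every smaller constant ratio is NP-hard to achieve. This identifies the exact approximation threshold for these instances.

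**Key words:** Linear ordering, cumulative costs, hardness of approximation, approximation algorithms, unique games.

## 1 Introduction

In many sequencing problems the cost of a permutation is a sum of terms that involve two items each. The Travelling Salesman Problem charges consecutive pairs, and the Linear Ordering Problem (LOP) charges all ordered pairs. Bertacco, Brunetta and Fischetti [3] introduced a model in which the charges compound along the permutation. Throughout the paper all data are rational, and $u\prec v$ means that $u$ comes before $v$ in the permutation at hand.

**Definition 1.1 (LOP-CC).** *The input is a complete digraph on $V=\{1,\dots,n\}$, with node weights $p_v\ge0$ and arc costs $c_{uv}\ge0$. A permutation $\mathcal K$ of $V$ determines the node values*

$$\alpha_u=p_u+\sum_{v:\,u\prec v}c_{uv}\alpha_v\qquad(u\in V).\tag{1}$$

*The task is to minimize $\pi(\mathcal K)=\sum_u\alpha_u$. The minimum is denoted by* $\mathrm{OPT}$.

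**Definition 1.2 (BLOP-CC).** *In the bounded version a number $U$ is also given, and a permutation is feasible only if $\alpha_u\le U$ for all $u$.*

The main theorem of [3] states that LOP-CC is NP-hard, and a corollary extends it to BLOP-CC. The proof uses costs larger than $4^n$, so it says nothing about instances with moderate coefficients. Later work produced a branch-and-bound method [17] and several metaheuristics [5, 6, 19]. We know of no earlier proof of strong NP-hardness, and of no earlier analysis of the best achievable approximation ratio.

More is known for the ordinary LOP. Guruswami, Håstad, Manokaran, Raghavendra and Charikar [8] proved, under Khot's Unique Games Conjecture [9], that a random permutation gives the best constant ratio for its maximization version. They proved the same for every ordering constraint satisfaction problem of bounded arity. Their theorem does not cover LOP-CC, whose objective involves tuples of all lengths, with coefficients that are forced to be products of arc costs.

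We strengthen the theorem of [3] in two regimes. Call $\max_v\sum_u c_{uv}$ the *load* of an instance, and let

$$\Phi(\lambda):=\frac{e^\lambda-1}{\lambda}=\sum_{k\ge0}\frac{\lambda^k}{(k+1)!}.$$

* **Bounded costs.** For each fixed rational $c>0$, it is NP-hard to approximate LOP-CC within $(1+c)^{\delta n}$, even for unit weights and symmetric costs in $\{0,c\}$ (Theorem 3.1). Here $\delta>0$ is an absolute constant, while every permutation achieves ratio $(1+c)^{n-1}$. In particular, 0-1 instances are NP-hard to approximate within $2^{\delta n}$.
* **Bounded load.** For load at most $\lambda$, ratio $\Phi(\lambda)$ is achievable in deterministic polynomial time (Theorem 5.1). For each fixed rational $\lambda>0$, every smaller constant ratio is NP-hard to achieve, even for unit weights (Theorem 4.1).

The last hardness result uses the proof of the Unique Games Conjecture in the recent preprint [13]. Without that preprint, it should be read as conditional on the conjecture. Sections 3 and 5 do not depend on [13].

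Section 2 relates the two regimes to the application behind the problem. Sections 3 and 4 contain the hardness proofs, Section 5 describes the algorithm, and Section 6 concludes.

We set $c_{vv}:=0$ and $C:=(c_{uv})$. The *weight* of a node sequence $w=(w_0,\dots,w_k)$, $k\ge0$, is

$$\mathrm{wt}(w):=c_{w_0w_1}\cdots c_{w_{k-1}w_k}\,p_{w_k}.$$

The sequence is *increasing* if $w_0\prec\dots\prec w_k$. Repeated substitution in (1) gives

$$\pi(\mathcal K)=\sum_{w\text{ increasing}}\mathrm{wt}(w).\tag{2}$$

In particular $\mathrm{OPT}\ge\sum_vp_v$. If all costs are at most $c$, the increasing sequences ending at $v$ have total weight at most $(1+c)^{n-1}p_v$. This proves the ratio $(1+c)^{n-1}$ mentioned above.

## 2 Motivation

LOP-CC arises in cellular systems that use successive interference cancellation [2, 3]. The base station detects the users one at a time, and each user is disturbed only by those still undetected. The value $\alpha_u$ is the power that user $u$ needs in order to reach a target signal quality $\Gamma$. In terms of the noise power $N_0$, the spreading factor $N_{\mathcal S}$ and the interference factors $\rho_{uv}$, the data derived in [3] are

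$$p_u=\Gamma N_0/\sqrt{\rho_{uu}},\qquad c_{uv}=\Gamma N_{\mathcal S}\,\rho_{vu}/\rho_{uu}.$$

A bound on the costs thus limits the effect of one user on another. A bound on the load limits the total direct effect of one user on all the others. One might hope that either restriction makes the problem tractable, since the hard instances of [3] violate both.

Every unit-weight instance is obtained by taking $\rho_{uu}=(\Gamma N_0)^2$ and $\rho_{vu}=c_{uv}\rho_{uu}/(\Gamma N_{\mathcal S})$ for $v\ne u$. Our hardness results therefore apply to the power-control problem with arbitrary nonnegative interference factors. We make no claim about factors generated by a particular propagation model.

## 3 Complexity of the LOP-CC with bounded costs

We begin with the idea of the proof. In a graph of chromatic number $\chi$, every ordering of the vertices contains an increasing path on $\chi$ vertices, and some ordering contains no longer one. This is the Gallai–Roy theorem [7, 18]. If each edge has a large constant cost $M$, the optimum is therefore roughly $M^\chi$, so a linear gap in $\chi$ becomes an exponential gap in cost. To use a small cost $c$ in place of $M$, we replicate the vertices.

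The reduction starts from the following problem.

**Definition 3.1 (GAP-COL$_\beta$).** *Given a graph $H$ on $h$ vertices and an integer $k\le h$, distinguish between $\chi(H)\le k$ and $\chi(H)\ge k+\beta h$.*

This problem is NP-hard for some absolute constant $\beta\in(0,1)$, by the following standard argument. The hardness of vertex cover in bounded-degree graphs [1, 14] gives a constant $\beta_0\in(0,1)$ for which it is NP-hard to distinguish $\mathrm{vc}(F)\le k_0$ from $\mathrm{vc}(F)\ge k_0+\beta_0|E(F)|$. Here $\mathrm{vc}$ denotes the vertex cover number.

Replace each edge of $F$ by a path with three edges. The resulting graph $F'$ is triangle-free, and $\mathrm{vc}(F')=\mathrm{vc}(F)+|E(F)|$ [15]. Let the vertices of $H$ be the edges of $F'$, two of them being adjacent when they are disjoint. A stable set of $H$ consists of edges through a common vertex, so $\chi(H)=\mathrm{vc}(F')$. Hence we can take $\beta=\beta_0/3$.

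Given $H$, a rational $c>0$ and a positive integer $t$, we build the following instance with $n=ht$ nodes:

$$V:=V(H)\times\{1,\dots,t\},\qquad p\equiv1,\qquad c_{(x,i),(y,j)}:=\begin{cases}c&\text{if }xy\in E(H),\\0&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma 3.1.** *Let $M:=tc\ge1$ and $\chi:=\chi(H)$. Then $M^\chi\le c\cdot\mathrm{OPT}\le2^hM^\chi$.*

*Proof.* Fix a permutation and select one copy of each vertex of $H$. The selected nodes form an ordered copy of $H$. Colour each of them by the number of nodes on a longest increasing path of this copy that starts there. The colouring is proper, so the copy contains an increasing path on $\chi$ nodes.

There are $t^h$ selections, and a given path of this kind lies in $t^{h-\chi}$ of them. Hence there are at least $t^\chi$ such paths. Each contributes $c^{\chi-1}$ to (2), which proves the lower bound.

For the upper bound, take an optimal colouring of $H$ and list the nodes colour by colour. An increasing sequence of positive weight uses each colour at most once. Its nodes are therefore copies of $j\le\chi$ distinct vertices of $H$. A fixed set of $j$ vertices accounts for total weight at most $t^jc^{j-1}\le M^\chi/c$, and there are at most $2^h$ sets. □

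**Theorem 3.1.** *There is an absolute constant $\delta>0$ such that, for every fixed rational $c>0$, it is NP-hard to approximate LOP-CC within $(1+c)^{\delta n}$. This holds for unit weights and symmetric costs in $\{0,c\}$.*

*Proof.* Put $M_0:=2^{\lceil2/\beta\rceil}$ and $\delta:=1/(8M_0)$. Apply (3) to an instance of GAP-COL$_\beta$ with the constant $t:=\lceil M_0/c\rceil$. Then $M\ge M_0$, so $M^{\beta/2}\ge2$.

Let $U:=2^hM^k/c$. By Lemma 3.1, $\mathrm{OPT}\le U$ if $\chi(H)\le k$. If $\chi(H)\ge k+\beta h$, then

$$\mathrm{OPT}/U\ \ge\ 2^{-h}M^{\beta h}\ \ge\ M^{\beta h/2}.$$

It suffices to show that

$$M^{\beta h/2}\ge(1+c)^{2\delta n}.\tag{4}$$

If $c\ge M_0$, then $t=1$, $n=h$ and $M=c\ge\sqrt{1+c}$. Inequality (4) follows from $\beta/4\ge1/(4M_0)=2\delta$.

If $c<M_0$, then $t\le2M_0/c$, so $h\ge cn/(2M_0)$. Therefore

$$M^{\beta h/2}\ge2^h\ge e^{h/2}\ge e^{cn/(4M_0)}\ge(1+c)^{2\delta n}.\qquad\square$$

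**Corollary 3.1.1.** *For BLOP-CC with the same weights and costs, it is NP-hard to distinguish feasible instances from instances that stay infeasible when $U$ is multiplied by $(1+c)^{\delta n}$.*

*Proof.* Use the value $U$ above. In the first case an optimal LOP-CC permutation is feasible. In the second, every permutation has a node of value at least $U(1+c)^{2\delta n}/n$. This exceeds $U(1+c)^{\delta n}$ once $n$ is larger than a constant depending on $c$. Smaller instances can be solved directly. □

The bound $U$ in this proof is exponentially large. The same construction also gives hardness when all numbers, including $U$, are small.

**Corollary 3.1.2.** *The decision version of LOP-CC and the feasibility problem of BLOP-CC are strongly NP-complete, even for unit weights and symmetric 0-1 costs.*

*Proof.* Both problems are in NP. We reduce from 3-colourability, using (3) with $c=1$ and $t=5h^3$, and setting $U=4n^2$. If $\chi(H)\le3$, listing the nodes by colour gives $\alpha_u\le(1+n)^2\le U$ for all $u$, and hence $\mathrm{OPT}\le nU$. Otherwise Lemma 3.1 gives $\mathrm{OPT}\ge t^4>4h^3t^3=nU$, so no permutation is feasible. □

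## 4 Complexity of the LOP-CC with bounded load

Again we outline the argument first. Suppose that all weights are 1 and all arcs cost $\lambda/n$. Let $nY(s)$ be the total value of the last $sn$ nodes. For large $n$, recurrence (1) approaches the equation $Y'=1+\lambda Y$, so every permutation costs about $\Phi(\lambda)n$.

Our reduction maps satisfiable formulas to almost acyclic instances, whose optimum is close to $n$. For unsatisfiable formulas it guarantees a family of quadratic inequalities, valid for all permutations and all node functions. Applying these inequalities to the values $\alpha_u$ themselves, we recover an integrated form of $Y'\ge1+\lambda Y$.

The reduction follows the scheme of [8] for Maximum Acyclic Subgraph, which builds on [10] and on the multiscale digraphs of [4]. Cutting a permutation into intervals, and decoding labels from the influences of these intervals, are also ideas of [8]. For the function $f\equiv1$, Lemma 4.1 below gives their hardness gap. We need its extension to arbitrary $f$, and we prove this in full.

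**Definition 4.1 (Unique game).** *A unique game consists of a bipartite graph $(A,B,E)$, a probability distribution on $E$, and a permutation $\sigma_e$ of the label set $\{1,\dots,R\}$ for each edge $e$. A labelling* $\mathrm{lab}$ *of $A\cup B$ satisfies $e=(a,b)$ if $\sigma_e(\mathrm{lab}(b))=\mathrm{lab}(a)$. The value of the game is the largest probability, over all labellings, that a random edge is satisfied.*

We use two external results. The first is the following.

**Unique Games Theorem** [13, Theorem 1.1]. *For every fixed $\zeta\in(0,1/2)$ there are an integer $R$ and a deterministic polynomial-time reduction from 3SAT to unique games with $R$ labels and uniform edge distribution. Satisfiable formulas give value at least $1-\zeta$, and unsatisfiable formulas give value at most $\zeta$.*

By allowing a nonuniform edge distribution, we may assume that the $B$-endpoint of a random edge is uniform. Indeed, delete isolated vertices and replace each $b\in B$ by $\deg(b)$ copies. Replace each edge $(a,b)$ by edges from $a$ to all these copies, each with the same permutation and with probability $1/(|E|\deg(b))$. The value is unchanged: in one direction give all copies the label of $b$, and in the other give $b$ the label of a random copy.

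The second result concerns functions on $\mathbb Z_m^R$, with the uniform probability measure. The characters of this group are the functions $x\mapsto\prod_r\xi_r^{x_r}$, where $\xi$ is an $R$-tuple of $m$-th roots of unity. Let $|\xi|$ be the number of entries of $\xi$ different from 1. For an integer $d$, the low-degree influence of coordinate $r$ on $g$ is

$$\mathrm{Inf}^d_r(g):=\sum_{\xi:\ \xi_r\ne1,\ |\xi|\le d}|\hat g(\xi)|^2 .$$

Its square root is a seminorm bounded by the $L^2$ norm $\|g\|$, and $\sum_r\mathrm{Inf}^d_r(g)\le d\|g\|^2$.

Let $N$ be the noise operator that resamples each coordinate uniformly and independently with probability $\gamma$. Its entries are nonnegative, and its eigenvalue at $\xi$ is $(1-\gamma)^{|\xi|}$.

**Noise stability bound** [12, Theorem 4.4]. *For all $m\ge2$, $\gamma\in(0,1)$ and $\kappa>0$ there are an integer $d\ge1$ and $\tau\in(0,1)$, independent of $R$, with the following property. If $g:\mathbb Z_m^R\to[0,1]$ has $\mathrm{Inf}^d_r(g)\le\tau$ for all $r$, then*

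$$\langle g,Ng\rangle\le(\mathbb E g)^{1+\gamma/2}+\kappa.\tag{5}$$

In [12] the first term on the right is the noise stability of a Gaussian half-space of measure $\mathbb Eg$. By Gaussian hypercontractivity this is at most $(\mathbb Eg)^{2/(2-\gamma)}$, which gives (5).

We now describe the construction. Given a rational $\eta\in(0,1)$, choose constants in this order:

1. $\gamma:=\eta/4$, an integer $t\ge2$ with $(2/t)^{\gamma/2}\le\eta/4$, and $\kappa:=\eta/(4t)$;
2. integers $L\ge12t/(\gamma\eta)$ and $m\ge\max\{t,\,2^{L+2}/\eta\}$;
3. $d$ and $\tau$ as in (5);
4. $q:=\lceil16/\tau\rceil$, $\ell:=8d(q+1)^2/\tau$, and $\zeta:=\eta\tau/(8\ell)$.

Let $\nu$ be the following distribution on $\mathbb Z_m$: choose $j$ uniformly in $\{1,\dots,L\}$, and then an element uniformly in $\{1,\dots,2^j\}$.

Given a formula, take the unique game with parameter $\zeta$, and put $V:=B\times\mathbb Z_m^R$ and $n:=|V|$. Write $x\circ\sigma$ for the vector with entries $(x\circ\sigma)_r=x_{\sigma(r)}$. Draw a pair of nodes $(u,v)$ as follows.

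* Draw $a\in A$ as the endpoint of a random edge. Conditionally on $a$, draw two independent edges $e=(a,b)$ and $e'=(a,b')$.
* Draw $x\in\mathbb Z_m^R$ uniformly. Draw $z\in\mathbb Z_m^R$ with independent entries, each uniform with probability $\gamma$ and distributed as $\nu$ otherwise.
* Set $u:=(b,\,x\circ\sigma_e)$ and $v:=(b',\,(x+z)\circ\sigma_{e'})$.

Let $Q_{uv}$ be $n$ times the probability of the pair $(u,v)$. Both $u$ and $v$ are uniform on $V$, so $Q$ is doubly stochastic. It is rational and computable in polynomial time, since $m$ and $R$ are constants. The LOP-CC instance is

$$p\equiv1,\qquad c_{uv}:=\lambda Q_{uv}\quad(u\ne v).\tag{6}$$

All its row and column sums are at most $\lambda$. The diagonal of $Q$ plays no role below, because $u\prec u$ never holds.

**Lemma 4.1.** *(a) If the formula is satisfiable, some permutation has $\Pr[u\prec v]\le\eta$.*

*(b) If it is unsatisfiable, then for every permutation and every $f:V\to[0,1]$,*

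$$\frac1n\sum_{u\prec v}Q_{uv}f(u)f(v)\ \ge\ \frac12\Big(\frac1n\sum_uf(u)\Big)^2-\eta.\tag{7}$$

*Proof.* (a) Take a labelling of value at least $1-\zeta$. Give node $(b,y)$ the key $y_{\mathrm{lab}(b)}\in\{0,\dots,m-1\}$, and sort the nodes by decreasing key.

Let $r=\mathrm{lab}(a)$. Except with probability at most $2\zeta+\gamma+2^L/m\le\eta$, both edges are satisfied, $z_r$ is drawn from $\nu$, and $x_r<m-2^L$. In that event the keys of $u$ and $v$ are $x_r$ and $x_r+z_r>x_r$, so $v\prec u$.

(b) The proof has three steps.

*Step 1: the transition operator is almost positive semidefinite.* Let $(Tg)(x):=\mathbb E\,g(x+z)$. Its eigenvalue at $\xi$ is

$$\prod_{r:\,\xi_r\ne1}(1-\gamma)\hat\nu(\xi_r),\qquad\text{where }\hat\nu(\omega):=\mathbb E_{s\sim\nu}\,\omega^s.$$

Fix an $m$-th root of unity $\omega\ne1$ and put $D:=|1-\omega|$. The average $2^{-j}\sum_{s=1}^{2^j}\omega^s$ is within $2^jD$ of 1, and its modulus is at most $2/(2^jD)$. Let $\varphi(\omega)\in[0,1]$ be the fraction of indices $j\in\{1,\dots,L\}$ with $2^jD\le1$. Use the first estimate for these indices and the second for the others. Summing the two geometric series gives

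$$|\hat\nu(\omega)-\varphi(\omega)|\le(2+4)/L .$$

Let $S$ be the operator whose eigenvalue at $\xi$ is $\prod_{r:\,\xi_r\ne1}(1-\gamma)\varphi(\xi_r)$. It is real and symmetric, because $\varphi$ is real and $\varphi(\bar\omega)=\varphi(\omega)$. Comparing eigenvalues, we obtain for every real $g$

$$(\mathbb Eg)^2\le\langle g,Sg\rangle\le\langle g,Ng\rangle,\qquad\|T-S\|\le\max_{k\ge0}\,k(1-\gamma)^k\,\frac6L\le\frac6{\gamma L}.\tag{8}$$

*Step 2: cutting the permutation.* Fix the permutation and $f$, and condition on $a$. Each node has conditional probability at most $m^{-R}\le1/t$ of being $u$. We can therefore cut the permutation into consecutive, possibly empty, intervals $I_1,\dots,I_t$, each containing $u$ with conditional probability at most $2/t$. These intervals depend on $a$. Averaging over the edge $e=(a,b)$, define

$$h_i(x):=\mathbb E_e\big[\mathbf 1_{I_i}(b,x\circ\sigma_e)\big],\qquad g_i(x):=\mathbb E_e\big[(f\mathbf 1_{I_i})(b,x\circ\sigma_e)\big],\qquad g:=\sum_ig_i .$$

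Then $0\le g_i\le h_i$, $\sum_ih_i=1$ and $\mathbb Eh_i\le2/t$. Moreover,

$$\sum_{i<j}\|g_i\|\,\|g_j\|\le\frac t2\sum_i\|g_i\|^2\le\frac t2 .$$

Put $\Delta_a:=\sum_i\langle h_i,Nh_i\rangle$. The edges $e$ and $e'$ are conditionally independent, so (8) yields

$$\begin{aligned}
\mathbb E\big[f(u)f(v)\mathbf 1_{u\prec v}\,\big|\,a\big]
&\ge\sum_{i<j}\langle g_i,Tg_j\rangle\\
&\ge\frac12\langle g,Sg\rangle-\frac12\sum_i\langle g_i,Sg_i\rangle-\frac{3t}{\gamma L}\\
&\ge\frac12\,\mathbb E[f(u)\mid a]^2-\frac{\Delta_a}2-\frac\eta4 .
\end{aligned}\tag{9}$$

The last line uses $\langle g_i,Sg_i\rangle\le\langle g_i,Ng_i\rangle\le\langle h_i,Nh_i\rangle$, where the second inequality holds because $N$ has nonnegative entries.

We always have $\Delta_a\le\sum_i\mathbb Eh_i=1$. Call $a$ *exceptional* if $\mathrm{Inf}^d_r(h_i)>\tau$ for some $i$ and $r$. For every other $a$, inequality (5) gives

$$\Delta_a\le(2/t)^{\gamma/2}+t\kappa\le\eta/2 .$$

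*Step 3: exceptional vertices are rare.* For $J\subseteq V$ and $b\in B$, let $J^b$ be the function $y\mapsto\mathbf 1_J(b,y)$. Define

$$\Lambda(b):=\{r:\ \mathrm{Inf}^d_r(J^b)\ge\tau/2\text{ for some interval }J\text{ of the permutation}\}.$$

We claim that $|\Lambda(b)|\le\ell$. Group the initial segments $P$ of the permutation, including the empty one, by the value of $\lfloor q\,\mathbb EP^b\rfloor$. Choose one representative from each of the at most $q+1$ groups. Since initial segments are nested, the functions $P^b$ of two segments in the same group differ on a set of measure less than $1/q$.

An interval $J$ is the set difference of two initial segments. Replacing both by their representatives gives a set $\tilde J$ with $\|J^b-\tilde J^b\|^2\le2/q\le\tau/8$. By the seminorm property, $\mathrm{Inf}^d_r(J^b)\ge\tau/2$ implies $\mathrm{Inf}^d_r(\tilde J^b)\ge\tau/8$. There are at most $(q+1)^2$ sets $\tilde J$, and each has at most $8d/\tau$ such coordinates. This proves the claim.

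Label each exceptional $a$ by a coordinate $r$ with $\mathrm{Inf}^d_r(h_i)>\tau$ for some $i$. Label each $b$ by a uniformly random element of $\Lambda(b)$, if this set is nonempty. Choose all remaining labels arbitrarily. For exceptional $a$, convexity gives

$$\tau<\mathrm{Inf}^d_r(h_i)\le\mathbb E_e\,\mathrm{Inf}^d_{\sigma_e^{-1}(r)}(I_i^b).$$

These influences are at most 1, so $\sigma_e^{-1}(r)\in\Lambda(b)$ with conditional probability at least $\tau/2$. The expected value of the labelling is thus at least $\Pr[a\text{ is exceptional}]\cdot\tau/(2\ell)$. The game has value at most $\zeta$, so

$$\Pr[a\text{ is exceptional}]\le2\ell\zeta/\tau=\eta/4 .$$

It follows that $\mathbb E\Delta_a\le3\eta/4$. Averaging (9) over $a$ and applying Jensen's inequality proves (7). □

We next turn the two cases into bounds on the cumulative cost. Put

$$U_\lambda:=2(2+2\lambda)^{\lceil4\lambda\rceil}.$$

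**Lemma 4.2.** *Instance (6) always has a permutation with all values at most $U_\lambda$. If the formula is satisfiable and $\lambda\sqrt\eta\le1/2$, one such permutation has cost at most $\big(1+(2\lambda+U_\lambda)\sqrt\eta\big)n$.*

*Proof.* We start with the second assertion. Take the permutation of Lemma 4.1(a), and call $u$ *heavy* if $\sum_{v:\,u\prec v}Q_{uv}>\sqrt\eta$. At most $\sqrt\eta\,n$ nodes are heavy. Place all the other nodes at the end, in their current relative order. By backward induction, their values are at most $1+2\lambda\sqrt\eta\le2$.

For the heavy nodes we use a partition argument of Lovász [11]. Split them into $\lceil4\lambda\rceil$ possibly empty classes so as to minimize the total cost of the arcs inside classes. Moving one node cannot decrease this total, so each heavy node $u$ satisfies

$$\sum_{v\text{ in the class of }u}(c_{uv}+c_{vu})\le\frac{2\lambda}{\lceil4\lambda\rceil}\le\frac12 .$$

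Put the classes, one at a time, in front of the nodes already placed. Suppose that the values already placed are at most $Z$, where $Z\ge1$. Backward induction within the new class bounds its values by $2(1+\lambda Z)\le(2+2\lambda)Z$. Starting from $Z=2$, we find that all values are at most $U_\lambda$. Adding the contributions of the heavy nodes and of the others gives the cost bound.

For the first assertion, apply the same partition argument to all of $V$. □

**Lemma 4.3.** *If the formula is unsatisfiable, every permutation $\mathcal K$ of instance (6) satisfies*

$$\frac{\pi(\mathcal K)}n\ \ge\ \frac{e^{\lambda(1-\eta')}-1}{\lambda},\qquad\text{where }\eta':=(\Phi(\lambda)+\lambda)\,\eta^{1/3}.$$

*Proof.* We may assume $\pi(\mathcal K)\le\Phi(\lambda)n$. Let $X:=\eta^{-1/3}$, and let $s_0$ be the fraction of nodes with $\alpha_u\le X$. Markov's inequality gives

$$s_0\ge1-\Phi(\lambda)\eta^{1/3}.\tag{10}$$

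Divide $(0,1]$ into $n$ cells of length $1/n$, and assign them to the nodes in order of nondecreasing value. This order need not be related to $\mathcal K$. Let $y$ be the step function equal to $\alpha_u$ on the cell of $u$, and let $Y(s):=\int_0^sy$. Then $y$ is nondecreasing, $y\ge1$, and $Y(1)=\pi(\mathcal K)/n$.

Fix $s\in[0,s_0]$, and let $\theta_u\in[0,1]$ be the fraction of the cell of $u$ that lies in $(0,s]$. The function $f(u):=\theta_u\alpha_u/X$ takes values in $[0,1]$ and has mean $Y(s)/X$. By (1) and (7),

$$\begin{aligned}
\int_0^sy(y-1)&=\frac1n\sum_u\theta_u\alpha_u(\alpha_u-1)=\frac\lambda n\sum_{u\prec v}Q_{uv}\,\theta_u\alpha_u\alpha_v\\
&\ge\frac{\lambda X^2}n\sum_{u\prec v}Q_{uv}f(u)f(v)\ \ge\ \frac\lambda2Y(s)^2-\lambda\eta^{1/3}.
\end{aligned}$$

Since $Y(s)^2/2=\int_0^syY$, the function $G:=y\,(y-1-\lambda Y)$ satisfies

$$\int_0^sG\ \ge\ -\lambda\eta^{1/3}\qquad\text{for all }s\in[0,s_0].\tag{11}$$

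Now let $\psi:=1/\big(y(1+\lambda Y)\big)$. This function is nonincreasing and takes values in $(0,1]$. Each set $\{s\le s_0:\psi(s)>\vartheta\}$ is therefore an initial interval, to which (11) applies. Integrating over $\vartheta\in(0,1)$, we get

$$-\lambda\eta^{1/3}\le\int_0^{s_0}\psi G=\int_0^{s_0}\Big(\frac{y}{1+\lambda Y}-1\Big)=\frac{\ln(1+\lambda Y(s_0))}\lambda-s_0 .$$

With (10), this gives $\ln(1+\lambda Y(s_0))\ge\lambda(1-\eta')$. The lemma follows from $Y(1)\ge Y(s_0)$. □

**Theorem 4.1** (using the Unique Games Theorem [13]). *Fix a rational $\lambda>0$ and any $\varepsilon>0$ with $1+\varepsilon<\Phi(\lambda)-\varepsilon$. For LOP-CC instances with unit weights and all row and column sums at most $\lambda$, it is NP-hard to distinguish between*

$$\mathrm{OPT}\le(1+\varepsilon)n\qquad\text{and}\qquad\mathrm{OPT}\ge(\Phi(\lambda)-\varepsilon)n .$$

*Hence it is NP-hard to approximate these instances within any constant smaller than $\Phi(\lambda)$.*

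*Proof.* As $\eta\to0$, the cost bounds of Lemmas 4.2 and 4.3, taken per node, tend to 1 and to $\Phi(\lambda)$ respectively. Use construction (6) with a sufficiently small constant $\eta$. □

**Corollary 4.1.1** (using [13]). *The same statement holds for BLOP-CC with the constant bound $U=U_\lambda$, although all these instances are feasible.*

*Proof.* The permutations of Lemma 4.2 respect this bound, and Lemma 4.3 applies to all permutations. □

## 5 An insertion algorithm

In a uniformly random permutation, a sequence of $k+1$ distinct nodes is increasing with probability $1/(k+1)!$. By (2), the expected cost is at most

$$\sum_{k=0}^{n-1}\frac{\mathbf 1^{\mathsf T}C^kp}{(k+1)!}.\tag{12}$$

The exact expectation is a sum over simple paths, which is an obstacle to derandomization. We use instead a pessimistic estimator, in the sense of Raghavan [16], that also counts sequences with repeated nodes. Each visit to a node not yet placed is treated as a separate item.

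Let $\mathcal L$ be an ordered list of $r$ distinct nodes, and let $w$ be any node sequence. An entry of $w$ is *free* if its node is not in $\mathcal L$. Suppose that $w$ has $s$ free entries. Represent each of them by its own new token, and represent every other entry by its node in $\mathcal L$.

A *shuffle* is a linear order of the $s$ tokens and the $r$ nodes that extends $\mathcal L$. There are $(r+s)!/r!$ shuffles. Let $P(w,\mathcal L)$ be the fraction of them in which the representatives of the entries of $w$ appear in strictly increasing order. Define

$$\Psi(\mathcal L):=\sum_w\mathrm{wt}(w)\,P(w,\mathcal L),$$

where $w$ ranges over all sequences with between 1 and $n$ entries, repetitions allowed. For the empty list, $\Psi$ equals (12). For a full permutation $\mathcal K$, it equals $\pi(\mathcal K)$ by (2). The method is shown in Figure 1.

```
Insertion algorithm:
  1.  L <- empty list
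  2.  for v = 1, ..., n do
  3.      form the v lists obtained by inserting node v into L
  4.      L <- one of these lists with the smallest value of Psi
  5.  enddo
  6.  output L
```

Figure 1: The insertion algorithm

**Theorem 5.1.** *The insertion algorithm runs in deterministic polynomial time and returns a permutation whose cost is at most (12). If the load is at most $\lambda$, where $\lambda>0$, this cost is at most $\Phi(\lambda)\sum_vp_v\le\Phi(\lambda)\,\mathrm{OPT}$.*

*Proof.* We first show that $\Psi$ never increases. Let $\mathcal L'$ be obtained by inserting $v\notin\mathcal L$ at a uniformly random position, and fix $w$.

* If $v$ does not occur in $w$, deleting $v$ from a random shuffle for $\mathcal L'$ gives a uniform shuffle for $\mathcal L$. Hence $\mathbb E\,P(w,\mathcal L')=P(w,\mathcal L)$.
* If $v$ occurs exactly once, the same equality holds, since $v$ takes the role of its token.
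* If $v$ occurs more than once, two entries have the same representative, so $P(w,\mathcal L')=0$.

The weights are nonnegative, so $\mathbb E\,\Psi(\mathcal L')\le\Psi(\mathcal L)$. Step 4 therefore cannot increase $\Psi$, and the output costs at most (12). For load at most $\lambda$ we have $\mathbf 1^{\mathsf T}C^kp\le\lambda^k\sum_vp_v$, which gives the ratio.

It remains to evaluate $\Psi(\mathcal L)$ in polynomial time. Give the $i$-th node of $\mathcal L$ the slot $2i$, and give the $r+1$ gaps of $\mathcal L$ the slots $1,3,\dots,2r+1$. A *state* is a pair $(v,j)$ in which either $v\in\mathcal L$ and $j$ is its slot, or $v\notin\mathcal L$ and $j$ is an odd slot. Write $(v,j)\to(v',j')$ if $j<j'$, or if $j=j'$ is odd.

In a shuffle counted by $P(w,\mathcal L)$, the tokens appear in the order prescribed by $w$. Such a shuffle is thus determined by the gap of each token. These shuffles are therefore in bijection with the chains of states $(w_0,j_0)\to\dots\to(w_k,j_k)$.

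Let $F_k(s,v,j)$ be the sum of $\mathrm{wt}(w)$ over all chains with $k+1$ states that start at $(v,j)$ and have $s$ free entries. Put $\iota(v):=1$ if $v\notin\mathcal L$, and $\iota(v):=0$ otherwise. Then $F_0(s,v,j)$ equals $p_v$ if $s=\iota(v)$, and is zero otherwise. For $k\ge1$,

$$F_k(s,v,j)=\sum_{(v',j'):\ (v,j)\to(v',j')}c_{vv'}\,F_{k-1}\big(s-\iota(v),v',j'\big),$$

where terms with a negative first argument vanish. Finally,

$$\Psi(\mathcal L)=\sum_{k=0}^{n-1}\ \sum_{s=0}^{n}\ \frac{r!}{(r+s)!}\sum_{(v,j)}F_k(s,v,j).$$

The table has $O(n^4)$ entries, each computed with $O(n^2)$ arithmetic operations. Every entry is a sum of $n^{O(n)}$ products of at most $n$ input numbers. After the input is put over a common denominator, all entries have polynomial bit length. The algorithm evaluates $\Psi$ only $O(n^2)$ times. □

## 6 Conclusions

We have strengthened the NP-hardness theorem of [3] to approximation bounds for instances with bounded data. When the costs are at most a fixed rational $c>0$, the best polynomial-time ratio is $(1+c)^{\Theta(n)}$ unless P = NP. When the load is at most a fixed rational $\lambda>0$, the ratio $(e^\lambda-1)/\lambda$ is achieved by a deterministic insertion algorithm. Given the Unique Games Theorem, no smaller constant is possible unless P = NP. Both hardness results have counterparts for BLOP-CC.

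Three questions remain. We have not optimized the constant $\delta$ of Theorem 3.1. The instances of Theorem 4.1 are asymmetric, so the threshold for symmetric costs of bounded load is not determined here. Finally, the insertion algorithm has been analysed only in the worst case, and it would be useful to compare it experimentally with the existing heuristics.
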